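# Exact Uniform Convergence Rates in Structural Nonparametric Cointegrating Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the uniform error of kernel estimators in a nonlinear cointegrating regression with an endogenous regressor, on domains that hold almost the whole sample and with a data-dependent bandwidth. The main theorem of Duffy (2017) is improved in three respects. First, its factor $\log n$ is reduced to $\log^{1/2}n$, so that endogeneity costs nothing in the rate under the conditions of that theorem. The resulting rate is minimax optimal. Second, we find the exact constant in the stochastic error. Third, we allow every self-similarity index $H\in(0,1)$ for the regressor, and long memory in the disturbance. These extensions add a single term to the rate.

## 1 Introduction

An integrated regressor spreads its observations over a random range that grows with the sample. A uniform error bound is therefore most useful on a domain that follows the data. In the cointegrating model
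$$y_t=m_0(x_t)+u_t,\tag{1.1}$$
the bound should also allow $u_t$ to be serially dependent and correlated with $x_t$, since the disturbance carries all the short-run dynamics.

Pointwise theory for (1.1) is given by Karlsen, Myklebust and Tjøstheim (2007) and Wang and Phillips (2009, 2016). Wang and Wang (2013) obtain uniform rates on a fixed compact set. Expanding deterministic intervals are treated, for exogenous regressors, by Wang and Chan (2014), Chan and Wang (2014), Liu, Chan and Wang (2014) and Gao, Kanaya, Li and Tjøstheim (2015). The best stochastic error in that literature is $(\log n/e_nh_n)^{1/2}$, where $e_nh_n$ is the effective sample size. Li, Liu, Wang and Wu (2017) obtain a Gumbel limit for a unit root regressor and i.i.d. errors.

The closest work is Duffy (2017), which to our knowledge has the best rate for an endogenous regressor on maximal domains. Its stochastic error is $\log n/(e_nh_n)^{1/2}$. It requires $H>1/3$, and moving average coefficients for $u_t$ satisfying $\sum_k|\theta_k|k^{7/6}<\infty$. That paper leaves open whether the additional logarithmic factor is real, and conjectures that local polynomial estimators are minimax optimal.

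We remove the factor, relax both restrictions, and prove optimality over twice differentiable functions. We also show that, where the normalised signal is at least $\varepsilon$, the leading stochastic error has maximum
$$\sigma_u\|K\|_2\left(\frac{2\log(d_n/h_n)}{\varepsilon e_nh_n}\right)^{1/2}(1+o_p(1)).$$
Here $K$ is the kernel, $d_n$ is the scale of $x_n$, and $\sigma_u^2=\mathbb Eu_0^2$. For i.i.d. data, such laws of the logarithm appear in Einmahl and Mason (2000) and Deheuvels and Mason (2004).

We start from the martingale decomposition of Duffy (2016, 2017) and Fourier estimates in the manner of Jeganathan (2004, 2008). The main new step is to show that the conditional variances at short lags are all close to deterministic multiples of one random function, uniformly in location and bandwidth. No logarithm is then lost in maximising them. The long lags are smooth in space and are bounded separately. A related separation is used for stationary processes by Wu and Mielniczuk (2002).

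**Notation.** $C$ and $c$ are positive constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, $a\asymp b$ for $a\lesssim b\lesssim a$, and $a_n\lesssim_pb_n$ for $a_n=O_p(b_n)$. 'W.p.a.1' means with probability approaching one. $\|\cdot\|_p$ is the $L^p$ norm of a function or a random variable, $\hat f(\lambda)=\int e^{i\lambda y}f(y)\,dy$, and $f_{xh}(y)=f((y-x)/h)$. A supremum over the empty set is zero. Karamata's theorem and Potter's bounds are used as in Bingham, Goldie and Teugels (1987, §1.5).

## 2 Discussion of results

### 2.1 Model and assumptions

**Assumption 1.**

(i) $\zeta_t=(\epsilon_t,\eta_t)$, $t\in\mathbb Z$, are i.i.d. For some $b_k>0$, $b_k^{-1}\sum_{t=1}^k\epsilon_t$ converges weakly to a strictly stable law of index $\alpha\in(0,2]$, symmetric if $\alpha=1$, whose characteristic function has modulus $e^{-|\lambda|^\alpha}$. The characteristic function $\psi$ of $\epsilon_0$ is in $L^{p_0}$ for some $p_0\in[1,\infty)$. Further, $\mathbb E\eta_0=0$, $\mathbb E|\epsilon_0\eta_0|<\infty$, and $\mathbb E|\eta_0|^q<\infty$ for some $q>2$.

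(ii) $x_t=\sum_{s=1}^tv_s$ and $v_t=\sum_{k\ge0}\phi_k\epsilon_{t-k}$, where one of the following holds:

- (a) $\alpha>1$, $\sum|\phi_k|<\infty$ and $\sum\phi_k\ne0$, in which case we set $H=1/\alpha$;
- (b) $\phi_k\sim k^{H-1-1/\alpha}\pi_k$, with $\pi_k>0$ slowly varying and $H\in(0,1)\setminus\{1/\alpha\}$, and $\sum\phi_k=0$ if $H<1/\alpha$.

(iii) $u_t=\sum_{k\ge0}\theta_k\eta_{t-k}$, where $\Theta_k:=(\sum_{m\ge k}\theta_m^2)^{1/2}\lesssim k^{-\nu}$ for some $\nu>0$.

Put $a_k=\sum_{j\le k}\phi_j$. Let $c_k=|\sum_j\phi_j|$ in case (a) and $c_k=|H-1/\alpha|^{-1}k^{H-1/\alpha}\pi_k$ in case (b), so that $|a_k|\sim c_k$. The sequences
$$d_k=b_kc_k,\qquad e_k=k/d_k$$
are regularly varying with indices $H$ and $1-H$. The variables $x_k/d_k$ converge in distribution (Duffy, 2016, Proposition 2.1). We need only their tightness.

Fix a regularly varying sequence $\omega_k$ of index $-\kappa<0$, with $\kappa\neq(1-H)/2$, such that
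$$\omega_k\ge\Theta_k+d_k^{-1}\Big(1+\sum_{m<k}|\theta_ma_m|\Big).\tag{2.1}$$

*Remark 2.1.* Such a sequence always exists. Since $k^{1/2}c_k\lesssim d_k$, the Cauchy–Schwarz inequality on dyadic blocks gives $\sum_{m<k}|\theta_ma_m|\lesssim1+\sum_{2^j<k}2^{-j\nu}d_{2^j}$. We may therefore take
$$\omega_k=C(k^{-\nu}+d_k^{-1}),$$
unless $\nu=H$ or $\nu\wedge H=(1-H)/2$. In those cases we multiply this by an arbitrarily small power of $k$.

We speak of the *weak case* when $\sum|\theta_k|<\infty$ and $\kappa>(1-H)/2$. Let $\hat m$ and $\hat m_L$ be the Nadaraya–Watson and local linear estimators, with kernel $K$ and a possibly random bandwidth $h_n$.

**Assumption 2.** $m_0$ has two continuous derivatives. $K$ is Lipschitz, vanishes outside $[-c_K,c_K]$, and has $\int K=1$ and $\int zK(z)\,dz=0$. For statements about $\hat m_L$, also $\int z^2K(z)\,dz\ne0$.

**Assumption 3.** W.p.a.1, $h_n\in\mathscr H_n=[\underline h_n,\bar h]$, where $\bar h<\infty$ and $n^{2/q}\lesssim e_n\underline h_n\log n$. Outside the weak case, $\mathbb E|\eta_0|^{q_1}<\infty$ for some $q_1>q$. In the weak case we put $q_1=q$.

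These assumptions are in force throughout.

*Remark 2.2.* Theorem 2.2 of Duffy (2017) assumes $H>1/3$, $\sum|\theta_k|k^{7/6}<\infty$ and $n^{2/q}\lesssim e_n\underline h_n$. Its proof also uses $\int z^2K\neq0$ for $\hat m_L$. That setting lies within our weak case, with $\omega_n\asymp d_n^{-1}=o(e_n^{-1/2})$.

### 2.2 Order estimates

Define
$$r_n(h)=\left(\frac{\log n}{e_nh}\right)^{1/2}+\omega_n.$$

**Theorem 2.1.** *Let $f$ be Lipschitz with compact support. Then*
$$\sup_{h\in\mathscr H_n}\sup_{x\in\mathbb R}\frac1{e_nh\,r_n(h)}\left|\sum_{t=1}^nf_{xh}(x_t)u_t\right|\lesssim_p1.$$
*If $\int f=0$, the same holds with $u_t$ replaced by $1$.*

*Remark 2.3.* Neither part of $\omega_n$ can be dropped from this bound. Let $\epsilon_t=\eta_t$ be standard normal, so that $\max_{t\le n}|x_t|\lesssim_pd_n$, and put $S(x)=\sum_tK_{xh}(x_t)u_t$. Then
$$\int S(x)\,dx=h\sum_tu_t,\qquad\int xS(x)\,dx=h\sum_tx_tu_t.$$
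If $\theta_k=(k+1)^{-1/2-\nu}$ with $\nu<1/2$, the first identity makes $\sup|S|$ at least of order $e_nhn^{-\nu}$. If $u_t=\eta_t$, $\phi_0\ne0$ and $H<1/3$, then $\sum x_tu_t=\phi_0n+O_p(n^{1/2}d_n)$. The second identity then makes $\sup|S|$ at least of order $e_nhd_n^{-1}$.

### 2.3 Rates of uniform convergence

We use Duffy's domains,
$$A_n^\varepsilon=\{x:\mathcal L_n(x)\ge\varepsilon\},\qquad\mathcal L_n(x)=\frac1{e_nh_n}\sum_{t=1}^nK_{xh_n}(x_t).$$
For any $\rho>0$ and small enough $\varepsilon$, the limiting probability that $A_n^\varepsilon$ misses a fraction $\rho$ or more of the sample is at most $\rho$ (Duffy, 2016, (5.4)). Let $\bar m_i$ be the supremum of $|m_0^{(i)}|$ over the points within $c_Kh_n$ of $A_n^\varepsilon$.

**Theorem 2.2.** *For every $\varepsilon>0$,*
$$\sup_{A_n^\varepsilon}|\hat m-m_0|\lesssim_ph_n^2\bar m_2+(1+h_n\bar m_1)\,r_n(h_n),$$
$$\sup_{A_n^\varepsilon}|\hat m_L-m_0|\lesssim_ph_n^2\bar m_2+r_n(h_n).$$

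*Remark 2.4.* Duffy's theorem has $\log n/(e_nh_n)^{1/2}$ in place of $r_n(h_n)$. By Remark 2.2, we gain a factor $\log^{1/2}n$ in this term whenever that theorem applies. More generally, $\omega_n$ is negligible at every bandwidth if $H>1/3$ and $\nu>(1-H)/2$. This includes fractionally integrated disturbances of any order in $(0,H/2)$.

The next result identifies the constant.

**Theorem 2.3.** *Suppose that $\phi_0\ne0$, $\sigma_u>0$ and $h_n=o_p(1)$, and let $0<\varepsilon<\varepsilon'$. On the event $\{A_n^{\varepsilon'}\ne\emptyset\}$,*
$$\sup_{A_n^\varepsilon}|\hat m_L-m_0|=\big(\sigma_u\|K\|_2+o_p(1)\big)\left(\frac{2\log(d_n/h_n)}{\varepsilon e_nh_n}\right)^{1/2}+O_p(h_n^2\bar m_2+\omega_n).$$
*The same formula with $\varepsilon$ deleted from the denominator holds for $\sup_{A_n^\varepsilon}\mathcal L_n^{1/2}|\hat m_L-m_0|$. Both statements hold for $\hat m$ if $h_n\bar m_1=o_p(1)$.*

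*Remark 2.5.* 'On the event' means after multiplication by its indicator. Some such restriction is needed because the domain may be empty. The event has probability near one when $\varepsilon'$ is small. The constant involves neither the autocorrelations of $u_t$ nor its correlation with the regressor. The theorem is a first-order result, and we do not prove a Gumbel limit.

### 2.4 Optimality

Let $\mathscr M$ be the class of twice continuously differentiable $m$ with $\|m''\|_\infty\le1$.

**Theorem 2.4.** *Suppose that $\eta_t=\tilde\eta_t+z_t$, where the $z_t$ are i.i.d. nondegenerate centred normal variables, independent of $\{(\epsilon_t,\tilde\eta_t)\}$. Suppose also that $|\sum_k\theta_ke^{ik\lambda}|$ is essentially bounded away from zero, and that $h_n=(\log n/e_n)^{1/5}\in\mathscr H_n$. Then for $0<\varepsilon<\varepsilon'$ there is a $c>0$ such that*
$$\inf_{\tilde m}\sup_{m_0\in\mathscr M}\mathbb P\Big\{\sup_{A_n^\varepsilon}|\tilde m-m_0|\ge c\,(\log n/e_n)^{2/5}\Big\}\ge\mathbb P\{A_n^{\varepsilon'}\ne\emptyset\}-o(1),$$
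*where the infimum is over all estimators.*

*Remark 2.6.* By Theorem 2.2, whose proof is uniform over $\mathscr M$, $\hat m_L$ attains this rate whenever $H>2/7$ and $\nu>2(1-H)/5$. This is the analogue of Stone's (1982) theorem anticipated in Duffy (2017, §2.5), here for twice differentiable functions and with endogeneity allowed.

## 3 Preliminaries

The lemmas of this section are proved in the Appendix. Let $\mathcal F_t=\sigma(\zeta_s:s\le t)$, $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $P_t=\mathbb E_t-\mathbb E_{t-1}$. For $0\le k\le t$ write
$$x_t=x^*_{tk}+x'_{tk},\qquad x'_{tk}=\sum_{m<k}a_m\epsilon_{t-m}.$$
Then $x^*_{tk}$ is $\mathcal F_{t-k}$-measurable. Let $I_{k0}$ and $I_{k1}$ be the sets of even and odd integers in $[k/2,k)$, and put
$$\Phi_k(\lambda)=\sum_{i=0}^1\prod_{m\in I_{ki}}|\psi(a_m\lambda)|,\qquad\Psi=1-|\psi|^2.$$

**Lemma 3.1.** *There is a $k_0$ such that, for $k\ge k_0$:*

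(i) *$\int_{|\lambda|\le1}|d_k\lambda|^r\Phi_k\lesssim d_k^{-1}$ for each fixed $r\ge0$, and $\int_{|\lambda|>1}\Phi_k\lesssim\exp(-k^c)$;*

(ii) *$k\Psi(a_k\lambda)\lesssim1+|d_k\lambda|^3$ for all $\lambda$;*

(iii) *if $t\ge k$, $0\le j\le k/2$ and $i\in\{0,1\}$, then the conditional law of $x^*_{tj}$ given $\{\zeta_{t-m}:m\notin I_{ki}\}$ has a density bounded by $Cd_k^{-1}$.*

All martingales below are square integrable and, unless stated otherwise, start at zero. We write $\langle M\rangle$ for the sum of the conditional variances of the increments. If the increments are bounded by $b$, Freedman's (1975, Theorem 1.6) inequality gives
$$\mathbb P\{|M_n|\ge z,\ \langle M\rangle\le v\}\le2\exp\{-z^2/(2v+2bz)\}.\tag{3.1}$$
Apply this with $v=2^jb^2$, for $0\le j\le1+\log_2n$. It follows that any $O(n^C)$ such martingales, each with at most $n$ increments, w.p.a.1 all satisfy
$$|M_n|\lesssim(\langle M\rangle\log n)^{1/2}+b\log n.\tag{3.2}$$

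For unbounded increments we use a localised form of the John–Nirenberg inequality (see Garsia, 1973). Put
$$\Gamma(M)=\max_{1\le s\le n}\big\{(M_s-M_{s-1})^2\vee\mathbb E_s(M_n-M_s)^2\big\}.$$

**Lemma 3.2.** (i) *For $v>0$ and integers $j\ge1$,*
$$\mathbb P\{|M_n|>3jv^{1/2},\ \Gamma(M)\le v\}\le4^{1-j}\min(1,\mathbb EM_n^2/v).$$

(ii) *Let $M(y)$, $y\in\mathbb R$, be a measurable family of martingales, with $\Gamma(M(y))\le\Gamma$ for all $y$. If $\mathbb E\Gamma\le v$ and $\int\mathbb EM_n(y)^2dy\le vD$, then for $p\ge4$ and an absolute constant $C$,*
$$\mathbb E\Big(\int|M_n(y)|^pdy\Big)^{1/p}\le Cp\,v^{1/2}D^{1/p}.$$

Define $e_n^*=\sum_{2^j\le n}(n/2^j)^{2/q_1}e_{2^j}$. Assumption 3 forces $2/q\le1-H$. Hence $e_n\lesssim e_n^*\le e_nn^{o(1)}$ always, and $e_n^*\lesssim e_n$ outside the weak case.

**Lemma 3.3.** *If $W_t\ge0$ and $\max_t\|W_t\|_{q_1/2}\le1$, then*
$$\mathbb E\max_{0\le s<n}\sum_{t=s+1}^nd_{t-s}^{-1}\,\mathbb E_sW_t\lesssim e_n^*.$$

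The last lemma supplies the lower half of Theorem 2.3. Its proof adapts to martingales the truncated second moment method familiar from work on Derrida's (1981) random energy model.

**Lemma 3.4.** *For each $\rho\in(0,1/8)$ there are $c,C$ with the following property. Let $N\ge2$, and let $Y_{jt}$, $j\le N$, $t\le n$, be adapted, with $|Y_{jt}|\le c(\log N)^{-1/2}$ and $Y_{it}Y_{jt}=0$ for $i\ne j$. Put $M_j=\sum_tP_tY_{jt}$ and $V_j=\sum_t\mathbb E_{t-1}Y_{jt}^2$. Then*
$$\mathbb P\big\{M_j\le(1-6\rho)(2\log N)^{1/2}\text{ and }1\le\langle M_j\rangle\le V_j\le1+\rho\text{ for all }j\big\}\le CN^{-\rho^2}.$$

## 4 Controlling the martingale components

### 4.1 Truncation

We choose the following constants in order.

1. Fix $\beta>0$ with $H(1+2\beta)<1$ and $\beta q/(q-2)<\alpha\wedge1$.
2. Fix $\delta>0$ with $2q\delta<H$ and $(q-1)(1/q-\delta)>1/2$. Outside the weak case, require also $\delta<1/q-1/q_1$. Put $T=n^{1/q-\delta}$.
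3. Let $J=\lceil n^\gamma\rceil$, with $\gamma>0$ so small that
$$J^3d_n^{-\beta}+J^2n^{-\delta}\log n+J^2n^{2q\delta}d_n^{-1}+Jn^{1/2}T^{1-q}\to0.\tag{4.1}$$
4. Let $L=\lceil n^{\gamma'}\rceil$, with $\gamma'>0$ so small that $L^4\le J$ and $L^2\omega_J\le1$ for large $n$.

By Assumption 3 and (4.1),
$$JT^2\log n\lesssim J^{-3}e_nh\qquad(h\in\mathscr H_n).\tag{4.2}$$

Choose $C_0$ with $\mathbb P\{|\epsilon_0|\le C_0\}\ge1/2$. Put $\tau=\mathbb E\eta_0\mathbf 1\{|\eta_0|>T\}$, so that $|\tau|\lesssim T^{1-q}$, and
$$\eta_t^\circ=\eta_t\mathbf 1\{|\eta_t|\le T\}+\tau\,\frac{\mathbf 1\{|\epsilon_t|\le C_0\}}{\mathbb P\{|\epsilon_0|\le C_0\}}.$$
This centring gives $\mathbb E\eta_0^\circ=0$ and keeps $\mathbb E|\epsilon_0\eta_0^\circ|$ bounded, even when $\epsilon_0$ has no mean. Split $u_t=u_t^\circ+u_t^\sharp+u_t^\flat$, where
$$u_t^\circ=\sum_{m<J}\theta_m\eta^\circ_{t-m},\qquad u_t^\sharp=\sum_{m<J}\theta_m(\eta_{t-m}-\eta^\circ_{t-m}),\qquad u_t^\flat=\sum_{m\ge J}\theta_m\eta_{t-m}.$$
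Then $|u_t^\circ|^2\lesssim JT^2$ and $\mathbb E|u_t^\circ|^2\to\sigma_u^2$. Burkholder's inequality gives $\|u_t^\circ\|_{q_1}\lesssim1$ and $\|u_t^\flat\|_{q_1}\lesssim\omega_J$.

### 4.2 Long lags

We consider weights $w_t$ of two types.

- **Type A:** $w_t=\sum_m\vartheta_m\eta'_{t-m}$, with $|\vartheta_m|\le|\theta_m|$ and $\eta'\in\{\eta,\eta^\circ\}$. Put $\bar\omega_k=\omega_k$.
- **Type B:** $w_t=1$. Put $\vartheta_m=0$ and $\bar\omega_k=1$.

Let
$$\sigma_k=d_k^{-1/2}(k^{-1/2}\bar\omega_k+|\vartheta_k|),\qquad s_k=d_k^{-1/2}(k^{-1/2}\omega_k+|\theta_k|).$$
Thus $\sigma_k\le s_k$ for type A, and $\sigma_k/d_k\le s_k$ for type B. By Cauchy–Schwarz,
$$\sum_{j\le k<2j}s_k\lesssim e_j^{1/2}\omega_j,\tag{4.3}$$
and the right side is regularly varying with nonzero index $(1-H)/2-\kappa$.

For $k_0\le k\le t$, put $\varphi_k(\lambda)=\mathbb Ee^{i\lambda x'_{tk}}$ and $\chi_k(\lambda)=\sum_{m<k}\vartheta_m\mathbb E\eta'_{t-m}e^{i\lambda x'_{tk}}$. Then
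$$\mathbb E_{t-k}[w_te^{i\lambda x_t}]=e^{i\lambda x^*_{tk}}(\varphi_k\mathbb E_{t-k}w_t+\chi_k).\tag{4.4}$$
The product of $|\psi(a_m\lambda)|$ over $m<k$, with any one factor omitted, is at most $\Phi_k$. Also $|\mathbb E\eta'_0e^{iz\epsilon_0}|\lesssim|z|\wedge1$. Hence, by (2.1),
$$|\varphi_k|\le\Phi_k,\qquad|\chi_k|\lesssim(\bar\omega_k|d_k\lambda|\wedge k^{1/2})\Phi_k.\tag{4.5}$$

For $t>k$, let $s=t-k$, $U=\mathbb E_{s-1}w_t$ and $F_{kt}(\lambda)=P_s[w_te^{i\lambda x_t}]$. Note that $\|U\|_{q_1}\lesssim\bar\omega_k$. By (4.4),
$$F_{kt}=e^{i\lambda x^*_{t,k+1}}\Big\{(U\varphi_k+\chi_k)\big[e^{i\lambda a_k\epsilon_s}-\psi(a_k\lambda)\big]+\vartheta_k\varphi_k\big[\eta'_se^{i\lambda a_k\epsilon_s}-\mathbb E\eta'_se^{i\lambda a_k\epsilon_s}\big]\Big\}.\tag{4.6}$$
The first square bracket is independent of $U$, is bounded by $2$, and has variance $\Psi(a_k\lambda)$. Put $\Lambda_{kt}=k^{-1}(U^2+\bar\omega_k^2)+\vartheta_k^2$, so that $\|\Lambda_{kt}\|_{q_1/2}\lesssim d_k\sigma_k^2$. Lemma 3.1(ii) and (4.5) give
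$$\mathbb E_{s-1}|F_{kt}(\lambda)|^2\lesssim\Lambda_{kt}(1+|d_k\lambda|^5)\Phi_k^2,\tag{4.7}$$
$$\|F_{kt}(\lambda)\|_{q_1}\lesssim\big\{(k^{-1/q_1}\bar\omega_k+|\vartheta_k|)(1+|d_k\lambda|^3)\wedge k^{1/2}\big\}\Phi_k.\tag{4.8}$$
Define the real, smooth random functions
$$\xi_{kt}(y)=\frac1{2\pi}\int_{-1}^1e^{-i\lambda y}F_{kt}(\lambda)\,d\lambda,\qquad R_k(y)=\sum_{t=k+1}^n\xi_{kt}(y).$$

**Proposition 4.1.** *For $k_0\le k<n$ and $r\in\{0,1\}$,*
$$\mathbb E\sup_y|R_k^{(r)}(y)|\lesssim(e_n^*)^{1/2}\sigma_kd_k^{-r}\log(3n/k).$$
*For type B, $e_n^*$ may be replaced by $e_n$. For that type and $k\ge2J$, the bound also holds with $x^*_{tJ}$ in place of $x_t$.*

*Proof.* By linearity we may suppose that $\vartheta_m$ vanishes for all even $m$, or for all odd $m$. Fix $r\in\{0,1,2\}$ and write $\xi_t=d_k^r\xi_{kt}^{(r)}$. For each $y$, these are martingale differences in the index $t-k$. We bound $\Gamma$ for their sum, uniformly in $y$.

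For the increments, (4.8), Minkowski's inequality and Lemma 3.1(i) give
$$\mathbb E\max_t\sup_y\xi_t(y)^2\lesssim n^{2/q_1}d_k^{-2}(k^{-2/q_1}\bar\omega_k^2+\vartheta_k^2)\lesssim(n/k)^{2/q_1}e_k\sigma_k^2\lesssim e_n^*\sigma_k^2.$$

For the conditional variances, we claim that whenever $0\le l<t-k$,
$$\mathbb E_l\xi_t(y)^2\lesssim d_{t-l}^{-1}d_k^{-1}\mathbb E_l\Lambda_{kt}.\tag{4.9}$$
By (4.7) and Minkowski's inequality, $\mathbb E_{t-k-1}\xi_t(y)^2\lesssim d_k^{-2}\Lambda_{kt}$. This proves (4.9) when $t-l<2k+2$.

For larger $t-l$, (4.6) shows that $\mathbb E_{t-k-1}\xi_t(y)^2=g(x^*_{t,k+1}-y,U)$ for a deterministic $g\ge0$. Plancherel's theorem and (4.7) give
$$\int g(z,U)\,dz\lesssim d_k^{-1}\Lambda_{kt}.\tag{4.10}$$
Apply Lemma 3.1(iii), with $t-l$ in place of $k$ and with the parity on which $\vartheta$ vanishes. The conditioning variables determine both $\mathcal F_l$ and $U$, so (4.9) follows.

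By (4.9) and Lemma 3.3, the hypotheses of Lemma 3.2(ii) hold with $v=Ce_n^*\sigma_k^2$. By (4.10) we may take $D=d_n$. Thus
$$\mathbb E\Big(\int|d_k^rR_k^{(r)}|^p\Big)^{1/p}\lesssim p\,(e_n^*)^{1/2}\sigma_kd_n^{1/p}.$$
Averaging over an interval of length $d_k$ shows that every smooth $G$ satisfies
$$\sup|G|\le d_k^{-1/p}(\|G\|_p+d_k\|G'\|_p).$$
Take $p=4+\log(n/k)$. Then $(d_n/d_k)^{1/p}\lesssim1$ by Potter's bounds, and the first assertion follows.

For type B, $q_1$ may be taken arbitrarily large, so $e_n^*$ becomes $e_n$. Replacing $x_t$ by $x^*_{tJ}$ only deletes from $\varphi_k$ the factors with $m<J$. When $k\ge2J$, this preserves (4.5). ∎

### 4.3 A uniform law for local functionals

Let $p_J$ be the density of $\sum_{J\le m<2J}a_m\epsilon_{-m}$. Its Fourier transform is bounded by $\Phi_{2J}$. Define
$$\ell_n(y)=\frac1{e_n}\sum_{t=2J+1}^np_J(y-x^*_{t,2J}).$$
This function is nonnegative and continuous, and it vanishes at infinity.

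**Lemma 4.1.** (i) *There is a $\Xi_n=O_p(1)$ such that, for all $y$ and $z$,*
$$\ell_n(y)\le\Xi_n,\qquad|\ell_n(y)-\ell_n(z)|\le\Xi_nd_n^{-\beta}(1+|y-z|)^\beta.$$

(ii) *For every $\rho>0$, $\ \lim_{B\to\infty}\limsup_n\mathbb P\{\sup_{|y|>Bd_n}\ell_n(y)>\rho\}=0$.*

*Proof.* (i) The Fourier transform of $e_n\ell_n$ is
$$\sum_{t>2J}\mathbb E_{t-2J}e^{i\lambda x^*_{tJ}}=\sum_{t>2J}\mathbb E_0e^{i\lambda x^*_{tJ}}+\sum_{k\ge2J}\sum_{t>k}P_{t-k}e^{i\lambda x^*_{tJ}}.$$
Frequencies $|\lambda|>1$ contribute $O(n\exp(-J^c))$ to the inverse transform, uniformly in $y$. What remains is $\sum_{t>2J}N_t+\sum_{k\ge2J}R_k$. Here $\sup|N_t^{(r)}|\lesssim d_t^{-1-r}$ by Lemma 3.1(i), and $R_k$ is covered by the last assertion of Proposition 4.1.

The $\beta$-Hölder seminorm of a function $G$ is at most $2\|G\|_\infty^{1-\beta}\|G'\|_\infty^\beta$. The expected seminorm of this remaining sum is therefore at most a multiple of
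$$\sum_{t\le n}d_t^{-1-\beta}+e_n^{1/2}\sum_{k<n}k^{-1/2}d_k^{-1/2-\beta}\log(3n/k)\lesssim e_nd_n^{-\beta},$$
because $H(1+2\beta)<1$. The same calculation with $\beta=0$ bounds its expected supremum.

(ii) We have
$$\mathbb E\,d_n^{-1}\int_{|y|>Bd_n}\ell_n=\frac1n\sum_{t>2J}\mathbb P\{|x^*_{tJ}|>Bd_n\}.$$
This vanishes as $n\to\infty$ and then $B\to\infty$, since $x_t/d_t$ is tight and $\mathbb E|x'_{tJ}|^\beta\lesssim J^2=o(d_n^\beta)$. Suppose that $\Xi_n\le C$ and that $\ell_n(y)>\rho$ for some $|y|>(B+1)d_n$. Then (i) bounds the normalised integral below by a positive constant that does not depend on $B$. Markov's inequality completes the proof. ∎

Call $\{Z_t\}_{t\le n}$ a *local array at $(x,h)$* if $0\le Z_t\le CJT^2$ and, for $t>2J$,
$$Z_t=g(x^*_{tJ}-x,\zeta_t,\dots,\zeta_{t-J+1}),$$
where $g\ge0$ does not depend on $t$ and
$$\bar g(y):=\mathbb Eg(y,\zeta_t,\dots,\zeta_{t-J+1})\le C\,\mathbb E\big[\mathbf 1\{|y+x'_{tJ}|\le Ch\}(1+|u_t^\circ|^2)\big].$$
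Its *mass* is $\mu=\int\bar g\lesssim h$.

**Proposition 4.2.** *Take any deterministic collection of polynomially many local arrays, with $h\in\mathscr H_n$ and a common constant $C$. Uniformly over the collection,*
$$\sum_{t=1}^nZ_t=e_n\mu\,\ell_n(x)+O_p(e_nh/J).$$

*Proof.* By (4.2), the terms with $t\le2J$ may be discarded. Put
$$\bar Z=\sum_{t>2J}\mathbb E_{t-2J}Z_t=e_n\int\bar g(y)\ell_n(x+y)\,dy\lesssim\Xi_ne_nh.$$
With $\beta'=\beta q/(q-2)$, subadditivity gives $\mathbb E|x'_{tJ}|^{\beta'}\lesssim\sum_{m<J}|a_m|^{\beta'}\lesssim J^2$. Hölder's inequality then gives $\int\bar g(y)(1+|y|)^\beta dy\lesssim hJ^2$. By Lemma 4.1 and (4.1),
$$|\bar Z-e_n\mu\ell_n(x)|\lesssim\Xi_ne_nh/J.$$

Now split $\sum_{t>2J}(Z_t-\mathbb E_{t-2J}Z_t)$ by the residue of $t$ modulo $2J$. This gives $2J$ martingales with increments $O(JT^2)$, whose conditional variances total at most $CJT^2\bar Z$. By (3.2) and Cauchy–Schwarz, their sum is w.p.a.1 bounded in modulus by a multiple of
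$$(J^2T^2\bar Z\log n)^{1/2}+J^2T^2\log n.$$
This is $O_p(e_nh/J)$ by (4.2). ∎

## 5 Proofs of the order estimates

### 5.1 Reduction to a finite set

For $\alpha'$ slightly below $\alpha$ we have $\sum|\phi_k|^{\alpha'}<\infty$. Hence $\mathbb E|v_0|^{\alpha'}<\infty$, by subadditivity if $\alpha\le1$ and by Burkholder's inequality otherwise. So $\max_{t\le n}|x_t|\le n^{C_1}$ w.p.a.1, for some $C_1\ge1$.

Let $\mathscr G_n$ be a lattice of mesh $n^{-4}$ in $[-2n^{C_1},2n^{C_1}]\times\mathscr H_n$, and let $f$ be Lipschitz with compact support. The map $(x,h)\mapsto f_{xh}(y)$ has Lipschitz constant $O(n)$. Moving $(x,h)$ to the nearest lattice point thus changes the sums in Theorem 2.1, and the martingale $M_0^\circ$ defined below, by $O_p(n^{-1})$. For $|x|>2n^{C_1}$ the sums in Theorem 2.1 vanish w.p.a.1. It suffices to work on $\mathscr G_n$.

Apply Proposition 4.2 to the positive and negative parts of $f_{xh}(x_t)$, and use Lemma 4.1 off the lattice. This gives
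$$\sup_{h\in\mathscr H_n}\sup_{x\in\mathbb R}\Big|\frac1{e_nh}\sum_{t=1}^nf_{xh}(x_t)-\ell_n(x)\int f\Big|=o_p(1).\tag{5.1}$$

Call a quantity *negligible* if it is $o_p((e_nh\log n)^{1/2})+O_p(e_nh\omega_n)$, uniformly on $\mathscr G_n$.

### 5.2 Large innovations

We show that $\sum_tf_{xh}(x_t)u_t^\sharp$ is negligible. Note that
$$|\eta_s-\eta_s^\circ|\le|\eta_s|\mathbf 1\{|\eta_s|>T\}+2|\tau|.$$
By (5.1) and (4.1), the term $2|\tau|$ contributes $O_p(J^{1/2}T^{1-q}e_nh)=o_p((e_nh)^{1/2})$.

Call $s\in(-J,n]$ *large* if $|\eta_s|>T$. Outside the weak case $nT^{-q_1}\to0$, so w.p.a.1 no index is large.

In the weak case, let $\varpi=\mathbb P\{|\eta_0|>T\}\lesssim n^{q\delta-1}$. Say that large indices $s<s'$ *collide* if $|x_t-x_{t'}|\le C$ for some sample times $t=s+m$ and $t'=s'+m'$, with $0\le m,m'<J$. Here $C$ bounds the diameter of the support of every $f_{xh}$.

The expected number of large pairs with $s'-s\le5J$ is $O(nJ\varpi^2)$. For the other pairs $t'-t>4J$. Apply Lemma 3.1(iii) to $x_{t'}$ with $k=t'-t$. The conditioning fixes $x_t$, $\eta_s$ and $\eta_{s'}$, so a given collision has probability $O(\varpi^2d_{t'-t}^{-1})$. The probability of any collision is therefore
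$$O(nJ^2e_n\varpi^2)=O(J^2n^{2q\delta}/d_n)=o(1).$$

Without collisions, at most one large index contributes at each $(x,h)$. Its contribution is at most
$$\|f\|_\infty\max_{-J<s\le n}|\eta_s|\sum_m|\theta_m|=o_p(n^{1/q}),$$
which is negligible by Assumption 3.

### 5.3 Initial terms and long lags

Let $w$ be $u^\circ$, $u^\flat$ or $1$. When $w=1$ we assume $\int f=0$, so that $|\hat f_{xh}(\lambda)|\lesssim h(|\lambda|\wedge1)$. In every case $|\hat f_{xh}|\lesssim h$. With $Y_t=f_{xh}(x_t)w_t$,
$$\sum_{t=1}^nY_t=\sum_{t=1}^n\mathbb E_0Y_t+\sum_{k=0}^{n-1}M_k(x,h),\qquad M_k(x,h)=\sum_{t=k+1}^nP_{t-k}Y_t.\tag{5.2}$$
For $k\ge k_0$, (4.4) is the integrable Fourier transform of a finite signed measure. Fourier inversion therefore applies to $\mathbb E_{t-k}Y_t$.

Taking $k=t\ge k_0$ and using (4.5), we obtain $|\mathbb E_0Y_t|\lesssim hd_t^{-1}(|\mathbb E_0w_t|+\omega_t)$ for type A, and $|\mathbb E_0Y_t|\lesssim hd_t^{-2}$ for type B. The first sum in (5.2) is thus
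$$O_p\Big(1+h\sum_{t\le n}d_t^{-1}\omega_t\Big)=O_p(n^{o(1)}+e_nh\omega_n),$$
which is negligible.

By (4.8) and Lemma 3.1(i), the frequencies $|\lambda|>1$ contribute $o_p(1)$ to the lags $k\ge L$, uniformly in $(x,h)$. Hence
$$\sum_{k\ge L}M_k(x,h)=\sum_{k\ge L}\int f_{xh}R_k+o_p(1).$$
For type A, $|\int f_{xh}R_k|\lesssim h\sup|R_k|$. For type B, integration by parts gives $|\int f_{xh}R_k|\lesssim h\sup|R_k'|$. In both cases Proposition 4.1 bounds the sum of the integrals by
$$h\cdot O_p\Big((e_n^*)^{1/2}\sum_{k=L}^{n-1}s_k\log(3n/k)\Big).$$
Now use (4.3). If $\kappa>(1-H)/2$, the inner sum is $O(n^{-c})$ and the bound is $o_p(he_n^{1/2})$. If $\kappa<(1-H)/2$, the inner sum is $O(e_n^{1/2}\omega_n)$ and $e_n^*\lesssim e_n$. In either case the long lags are negligible.

### 5.4 Short lags

First let $w=u^\flat$ and $k<L$. By linearity we may again suppose that the coefficients of $w$ vanish on one parity. Since $u_t^\flat$ is $\mathcal F_{t-J}$-measurable, the increments of $M_k$ are $O(\bar U)$, where $\bar U=\max_{t\le n}|u_t^\flat|$. For the same reason, $\mathbb E_sY_t^2\lesssim\bar U^2$ when $t-s<k_0$. For $t-s\ge k_0$, Lemma 3.1(iii) gives
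$$\mathbb E_sY_t^2\lesssim hd_{t-s}^{-1}\mathbb E_s|u_t^\flat|^2.$$
By Lemma 3.3, uniformly in $(x,h,k)$,
$$\Gamma(M_k)\lesssim_p(n^{2/q}+he_n^*)\omega_J^2=o(L\omega_J^2e_nh).$$
Apply Lemma 3.2(i) with $j\asymp\log n$, followed by a union bound. Then
$$\sum_{k<L}|M_k|\lesssim_pL^{3/2}\omega_J(e_nh)^{1/2}\log n,$$
which is negligible because $L^2\omega_J\le1$.

Now let $w\in\{u^\circ,1\}$ and $k<L$. The variables $Z_t=\mathbf 1\{t>k\}\mathbb E_{t-k-1}(P_{t-k}Y_t)^2$ form a local array, of mass
$$\mu_k(h)=\int\mathbb E\big(P_{t-k}Y_t(y)\big)^2dy,\qquad Y_t(y)=f\big((y+x'_{tJ})/h\big)w_t.$$
By Proposition 4.2, uniformly in $(x,h)\in\mathscr G_n$ and $k<L$,
$$\langle M_k(x,h)\rangle=e_n\mu_k(h)\ell_n(x)+O_p(e_nh/J).\tag{5.3}$$
Then (3.2) and (4.2) give
$$|M_k(x,h)|\lesssim_p(e_n\mu_k(h)\log n)^{1/2}+(J^{-1}e_nh\log n)^{1/2}.\tag{5.4}$$
The last term is negligible even after summation over $k<L$.

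We always have $\mu_k(h)\le h\|f\|_2^2\mathbb Ew_t^2\lesssim h$. For $k\ge k_0$, Plancherel's theorem gives
$$\mu_k(h)=\frac1{2\pi}\int|\hat f_{0h}(\lambda)|^2\,\mathbb E|F_{kt}(\lambda)|^2d\lambda\lesssim h^2s_k^2,$$
where we use (4.7) for $|\lambda|\le1$ and (4.8) for $|\lambda|>1$. If $\kappa>(1-H)/2$, then $\sum s_k<\infty$. Otherwise,
$$(\log n)^{1/2}\sum_{k<L}s_k\lesssim(e_L\log n)^{1/2}\omega_L\lesssim e_n^{1/2}\omega_n.$$
In either case, up to negligible terms,
$$\sum_{k_0\le k<L}|M_k|\lesssim_ph^{1/2}(e_nh\log n)^{1/2}.\tag{5.5}$$
Each of the finitely many $M_k$ with $k<k_0$ is $O_p((e_nh\log n)^{1/2})$ by (5.4). This proves Theorem 2.1. ∎

### 5.5 The leading martingale

Let $w=u^\circ$, and write $M_0^\circ$ for the corresponding $M_0$. Suppose that $\phi_0\ne0$. The law of $\epsilon_0$ has no atoms, since one of its convolution powers has a density. Hence
$$Q(z):=\sup_y\mathbb P\{|\phi_0\epsilon_0-y|\le z\}\to0\qquad(z\to0).$$
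By the conditional Cauchy–Schwarz inequality, $(\mathbb E_{t-1}Y_t(y))^2\le Q(Ch)\,\mathbb E_{t-1}Y_t(y)^2$. Taking expectations and integrating over $y$ yields
$$\mu_k(h)\lesssim hQ(Ch)\quad(k\ge1),\qquad\mu_0(h)=h\|f\|_2^2\,\mathbb E|u_t^\circ|^2+O(hQ(Ch)).\tag{5.6}$$
Suppose now that $h_n=o_p(1)$. By (5.4)–(5.6) and the preceding subsections, uniformly over $|x|\le2n^{C_1}$,
$$\sum_{t=1}^nf_{xh_n}(x_t)u_t=M_0^\circ(x,h_n)+o_p((e_nh_n\log n)^{1/2})+O_p(e_nh_n\omega_n).\tag{5.7}$$

## 6 Proofs of the convergence rates

Write $S_n(x)=\sum_tK_{xh_n}(x_t)u_t$. By (5.1),
$$\sup_x|\mathcal L_n(x)-\ell_n(x)|=o_p(1).\tag{6.1}$$

*Proof of Theorem 2.2.* Let $x\in A_n^\varepsilon$ and $X_t=(x_t-x)/h_n$. Whenever $K(X_t)\neq0$,
$$y_t=m_0(x)+h_nm_0'(x)X_t+O(h_n^2\bar m_2)+u_t.$$
Apply the second part of Theorem 2.1 to $zK(z)$, and (5.1) to $|K|$. Uniformly on $A_n^\varepsilon$,
$$\hat m(x)-m_0(x)=\frac{S_n(x)}{e_nh_n\mathcal L_n(x)}+O_p\big(h_n\bar m_1r_n(h_n)+h_n^2\bar m_2\big).\tag{6.2}$$

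The local linear estimator has normalised design matrix
$$\frac1{e_nh_n}\sum_tK(X_t)\begin{pmatrix}1&X_t\\X_t&X_t^2\end{pmatrix}=\mathcal L_n(x)\operatorname{diag}\Big(1,\int z^2K\Big)+o_p(1),$$
by (5.1). Uniformly on $A_n^\varepsilon$, the first row of its inverse is $(1/\mathcal L_n(x),0)+o_p(1)$. The estimator reproduces linear functions. Theorem 2.1, applied to $K$ and $zK(z)$, therefore gives
$$\hat m_L(x)-m_0(x)=\frac{S_n(x)}{e_nh_n\mathcal L_n(x)}+o_p(r_n(h_n))+O_p(h_n^2\bar m_2).\tag{6.3}$$
Finally, $\sup|S_n|\lesssim_pe_nh_nr_n(h_n)$ by Theorem 2.1. ∎

*Proof of Theorem 2.3.* Take $f=K$, and put $\varsigma=\sigma_u\|K\|_2$ and $\lambda_n(h)=(2e_nh\log(d_n/h))^{1/2}$. Note that $\log(d_n/h)\asymp\log n$ on $\mathscr H_n$. By Lemma 4.1 and (6.1), we may discard an event of arbitrarily small limiting probability and suppose that, for a fixed $B$,
$$\Xi_n\le B,\qquad A_n^\varepsilon\subset\{\ell_n>\varepsilon/2\}\subset[-Bd_n,Bd_n].$$

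*Step 1: a coarser grid.* Let $\mathscr H_n'$ consist of the $O(\log^2n)$ points $\bar h(1+1/\log n)^{-i}$ that lie in $\mathscr H_n$. Let $h_n'$ be the smallest of these that is at least $h_n$. Call $(x',h')$ *coarse* if $h'\in\mathscr H_n'$, $x'\in(h'/\log n)\mathbb Z$ and $|x'|\le Bd_n$.

Suppose that $(x,h)\in\mathscr G_n$, that $(x',h')$ is coarse, and that $|x-x'|+|h-h'|\le3h'/\log n$. Then
$$|K_{xh}(y)-K_{x'h'}(y)|\lesssim(\log n)^{-1}\mathbf 1\{|y-x'|\le Ch'\}.$$
Apply Proposition 4.2 to $\mathbb E_{t-1}[\mathbf 1\{|x_t-x'|\le Ch'\}|u_t^\circ|^2]$. Uniformly over such pairs,
$$\langle M_0^\circ(x,h)-M_0^\circ(x',h')\rangle\lesssim_pe_nh'/\log^2n.$$
By (3.2), (4.2) and (5.7),
$$S_n(x)=M_0^\circ(x',h_n')+o_p(\lambda_n(h_n))+O_p(e_nh_n\omega_n),\tag{6.4}$$
uniformly over coarse $(x',h_n')$ and $|x-x'|\le h_n'/\log n$.

Proposition 4.2 also applies at the coarse points. Together with (5.6), it shows that uniformly in $x'$ both
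$$\langle M_0^\circ(x',h_n')\rangle\quad\text{and}\quad\sum_t\mathbb E_{t-1}\big[K_{x'h_n'}(x_t)u_t^\circ\big]^2\quad\text{equal}\quad e_nh_n'\{\varsigma^2\ell_n(x')+o_p(1)\}.\tag{6.5}$$
Here, as in (5.7), conditional expectations are computed at a fixed bandwidth, and the random bandwidth is substituted afterwards.

*Step 2: upper bound.* Fix $v,\rho>0$. By (3.1) and (4.2), for large $n$ each coarse $(x',h')$ satisfies
$$\mathbb P\{|M_0^\circ|>(1+\rho)v^{1/2}\lambda_n(h'),\ \langle M_0^\circ\rangle\le ve_nh'\}\le2(d_n/h')^{-1-\rho}.$$
There are $O((d_n/h')\log n)$ coarse points at each $h'$, so these probabilities sum to $o(1)$. Let $v$ range over a fine finite grid in $(0,\varsigma^2B+1]$, and use (6.4), (6.5) and Lemma 4.1. Since the grid and $\rho$ are arbitrary, uniformly on $A_n^\varepsilon$,
$$|S_n(x)|\le\{\varsigma\mathcal L_n(x)^{1/2}+o_p(1)\}\lambda_n(h_n)+O_p(e_nh_n\omega_n).\tag{6.6}$$

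*Step 3: lower bound.* Fix $\rho\in(0,1/8)$ with $(1+\rho)\varepsilon<\varepsilon'$. Partition $[-B,B]$ into finitely many intervals of length at most $\Delta$, where $B(2\Delta)^\beta\le\rho\varepsilon/4$.

On $\{A_n^{\varepsilon'}\ne\emptyset\}$, outside an event of vanishing probability, $\ell_n$ takes the value $(1+\rho/2)\varepsilon$. This follows from (6.1) and the intermediate value theorem. By Lemma 4.1, some interval $I$ of the partition then satisfies
$$(1+\rho/4)\varepsilon\le\ell_n\le(1+3\rho/4)\varepsilon\quad\text{on }d_nI.\tag{6.7}$$

For each interval $I$ of the partition and each $h'\in\mathscr H_n'$, choose $N\asymp d_n/h'$ deterministic coarse points $x'_j\in d_nI$, more than $2c_Kh'$ apart. By (4.2), Lemma 3.4 applies to
$$Y_{jt}=(\varsigma^2\varepsilon e_nh')^{-1/2}K_{x_j'h'}(x_t)u_t^\circ.$$
Its exceptional probabilities are polynomially small. Their sum over all $(I,h')$ is therefore $o(1)$, and we may use its conclusion at the random interval in (6.7) and at $h_n'$.

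For that choice, (6.5) and (6.7) verify the variance conditions of the lemma, outside an event of vanishing probability. Since $\log N\sim\log(d_n/h_n)$, (6.4) gives
$$\sup_{d_nI}S_n\ge\{(1-6\rho)\varsigma\varepsilon^{1/2}-o_p(1)\}\lambda_n(h_n)-O_p(e_nh_n\omega_n).\tag{6.8}$$
By (6.1) and (6.7), we may also suppose that $\varepsilon\le\mathcal L_n\le(1+\rho)\varepsilon$ on $d_nI$. In particular, $d_nI\subset A_n^\varepsilon$.

Insert (6.6) and (6.8) into (6.2) and (6.3), with or without the weight $\mathcal L_n^{1/2}$. Letting $\rho\to0$ gives all the assertions. ∎

*Proof of Theorem 2.4.* We use bumps with random signs, following the classical arguments of Stone (1982) and Korostelev (1993). Let $g$ be smooth and supported in $(-1/2,1/2)$, with $g(0)>0$ and $|g''|\le1$. Write $h=h_n$. For $a\in(0,1]$ and independent uniform signs $\iota_j$, put
$$m_0(x)=ah^2\sum_{j\in\mathbb Z}\iota_jg(x/h-j)\in\mathscr M.$$

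By the spectral condition, the covariance matrix of $(\sum_k\theta_kz_{t-k})_{t\le n}$ dominates $\sigma^2I_n$, for some $\sigma>0$ that does not depend on $n$. We may thus represent $u_t$ as $\sigma Z_t+W_t$, where the $Z_t$ are i.i.d. standard normal and independent of $\{x_t,W_t\}$. Revealing $\{W_t\}$ can only help an estimator, and leaves the observations $m_0(x_t)+\sigma Z_t$.

Let $\mathcal J$ be the set of $j$ with $\varepsilon\le\mathcal L_n(jh)\le\varepsilon'$. It depends only on the regressors. As in Step 3 above, on $\{A_n^{\varepsilon'}\ne\emptyset\}$ we have $\#\mathcal J\ge d_n/\log n$, outside an event of vanishing probability. By (5.1), w.p.a.1 every $j\in\mathcal J$ satisfies
$$B_j^2:=\sigma^{-2}a^2h^4\sum_tg^2(x_t/h-j)\le Ca^2h^5e_n=Ca^2\log n.$$

The bumps have disjoint supports, so the signs are independent given the data. Conditionally on the regressors, the best probability of guessing all the signs in $\mathcal J$ is therefore
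$$\prod_{j\in\mathcal J}\mathbb P\{N(0,1)\le B_j\},$$
with the $B_j$ held fixed. For small $a$, on the preceding events this is at most $(1-n^{-H/2})^{d_n/\log n}=o(1)$.

An estimator whose error on $A_n^\varepsilon$ is below $ag(0)h^2$ recovers all these signs. The supremum over $\mathscr M$ is at least the average over the signs, so the theorem follows with $c=ag(0)$. ∎

## References

Bingham, N. H., C. M. Goldie and J. L. Teugels (1987): *Regular Variation*. Cambridge University Press.

Chan, N. and Q. Wang (2014): "Uniform convergence for nonparametric estimators with nonstationary data," *Econometric Theory*, 30.

Deheuvels, P. and D. M. Mason (2004): "General asymptotic confidence bands based on kernel-type function estimators," *Statistical Inference for Stochastic Processes*, 7.

Derrida, B. (1981): "Random-energy model: an exactly solvable model of disordered systems," *Physical Review B*, 24.

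Duffy, J. A. (2016): "A uniform law for convergence to the local times of linear fractional stable motions," *Annals of Applied Probability*, 26.

Duffy, J. A. (2017): "Uniform convergence rates over maximal domains in structural nonparametric cointegrating regression," *Econometric Theory*, 33. Numbering follows arXiv:1505.01787.

Einmahl, U. and D. M. Mason (2000): "An empirical process approach to the uniform consistency of kernel-type function estimators," *Journal of Theoretical Probability*, 13.

Freedman, D. A. (1975): "On tail probabilities for martingales," *Annals of Probability*, 3.

Gao, J., S. Kanaya, D. Li and D. Tjøstheim (2015): "Uniform consistency for nonparametric estimators in null recurrent time series," *Econometric Theory*, 31.

Garsia, A. M. (1973): *Martingale Inequalities*. Benjamin.

Ibragimov, I. A. and Yu. V. Linnik (1971): *Independent and Stationary Sequences of Random Variables*. Wolters-Noordhoff.

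Jeganathan, P. (2004): "Convergence of functionals of sums of r.v.s to local times of fractional stable motions," *Annals of Probability*, 32.

Jeganathan, P. (2008): "Limit theorems for functionals of sums that converge to fractional Brownian and stable motions," Cowles Foundation Discussion Paper.

Karlsen, H. A., T. Myklebust and D. Tjøstheim (2007): "Nonparametric estimation in a nonlinear cointegration type model," *Annals of Statistics*, 35.

Korostelev, A. P. (1993): "An asymptotically minimax regression estimator in the uniform norm up to exact constant," *Theory of Probability and its Applications*, 38.

Li, D., W. Liu, Q. Wang and W. B. Wu (2017): "Simultaneous confidence bands in nonlinear regression models with nonstationarity," *Statistica Sinica*, 27.

Liu, W., N. Chan and Q. Wang (2014): "Uniform approximation to local time with applications in non-linear co-integrating regression," manuscript, as described in Duffy (2017).

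Stone, C. J. (1982): "Optimal global rates of convergence for nonparametric regression," *Annals of Statistics*, 10.

Wang, Q. and N. Chan (2014): "Uniform convergence rates for a class of martingales with application in non-linear cointegrating regression," *Bernoulli*, 20.

Wang, Q. and P. C. B. Phillips (2009): "Structural nonparametric cointegrating regression," *Econometrica*, 77.

Wang, Q. and P. C. B. Phillips (2016): "Nonparametric cointegrating regression with endogeneity and long memory," *Econometric Theory*, 32.

Wang, Q. and Y. X. R. Wang (2013): "Nonparametric cointegrating regression with NNH errors," *Econometric Theory*, 29.

Wu, W. B. and J. Mielniczuk (2002): "Kernel density estimation for linear processes," *Annals of Statistics*, 30.

## Appendix: Proofs of Lemmas 3.1–3.4

*Proof of Lemma 3.1.* A convolution power of the law of $\epsilon_0$ has a density. Hence $\sup_{|z|\ge c}|\psi(z)|<1$ for every $c>0$. By the domain of attraction condition, $\Psi$ is regularly varying at zero with index $\alpha$, and $k\Psi(1/b_k)\to2$ (Ibragimov and Linnik, 1971, Theorem 2.6.5). Potter's bounds give, for $z$ in any fixed bounded set,
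$$c|b_kz|^{\alpha/2}-C\le k\Psi(z)\le C(1+|b_kz|^3).$$
The upper bound extends to all $z$, since $\Psi\le1$ and $k\lesssim b_k^3$. This proves (ii).

For large $k$, we have $\#I_{ki}\ge k/5$ and $|a_m|\asymp c_k$ on $I_{ki}$. Since $|\psi|\le e^{-\Psi/2}$,
$$\Phi_k(\lambda)\lesssim\exp(-c|d_k\lambda|^{\alpha/2})\qquad(|\lambda|\le1/c_k).$$
For $|\lambda|>1/c_k$, every factor in $\Phi_k$ is at most some fixed $\rho<1$. Applying Hölder's inequality to $\lceil p_0\rceil$ of the factors gives $\int_{|\lambda|>1/c_k}\Phi_k\lesssim c_k^{-1}\rho^{k/5}$. These two bounds imply (i).

By (i) and Fourier inversion, $\sum_{m\in I_{ki}}a_m\epsilon_{t-m}$ has a density bounded by $Cd_k^{-1}$. Under the conditioning in (iii), $x^*_{tj}$ is a translate of this sum. ∎

*Proof of Lemma 3.2.* (i) Let $\tau_0=0$, and let $\tau_i$ be the first $s>\tau_{i-1}$ with $|M_s-M_{\tau_{i-1}}|>2v^{1/2}$. On $\{\Gamma(M)\le v\}$, each completed step has size at most $3v^{1/2}$. The event in (i) is therefore contained in
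$$E_j=\{\tau_j\le n,\ \mathbb E_{\tau_i}(M_n-M_{\tau_i})^2\le v\text{ for }1\le i\le j\}.$$
Kolmogorov's maximal inequality gives $\mathbb P(E_1)\le\min(1,\mathbb EM_n^2/v)$. Its conditional form gives $\mathbb P(E_{i+1})\le\mathbb P(E_i)/4$.

(ii) Summing the tail bound in (i) yields, for every $v'>0$,
$$\mathbb E|M_n(y)|^p\mathbf 1\{\Gamma\le v'\}\le(Cp)^p(v')^{p/2-1}\mathbb EM_n(y)^2.$$
Integrate over $y$, with $v'=2^iv$. Partition the sample space into $\{\Gamma\le v\}$ and the events $\{2^{i-1}v<\Gamma\le2^iv\}$, $i\ge1$, which have probability at most $2^{1-i}$. Hölder's inequality on each piece bounds the required expectation by
$$Cp\,v^{1/2}D^{1/p}\sum_{i\ge0}2^{i/2-3i/4}.\qquad∎$$

*Proof of Lemma 3.3.* Set $W_t=0$ for $t>n$. The range $2^j\le t-s<2^{j+1}$ meets at most two dyadic blocks of length $2^j$. So for every $s$,
$$\sum_{t>s}d_{t-s}^{-1}W_t\le G:=C\sum_{2^j\le n}d_{2^j}^{-1}\max_{i\ge0}\sum_{i2^j<t\le(i+1)2^j}W_t.$$
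The $j$th maximum has $L^{q_1/2}$ norm $O((n/2^j)^{2/q_1}2^j)$, whence $\|G\|_{q_1/2}\lesssim e_n^*$. Now apply Doob's inequality to $\mathbb E_sG$. ∎

*Proof of Lemma 3.4.* Multiply $Y_{jt}$ by the predictable indicator of $\{\sum_{s\le t}\mathbb E_{s-1}Y_{js}^2\le1+\rho\}$. This changes nothing on the event $E$ in the lemma, so we may assume that $V_j\le1+\rho$ always. Put
$$\lambda^2=2(1-4\rho)\log N,\qquad W_{jt}=\prod_{s\le t}(1+\lambda P_sY_{js}).$$
For small $c$, each $W_j$ is a positive martingale starting at one. Let $\tau_j$ be the first time it exceeds $N^{1-\rho}$, or $n$ if there is none. Put $\bar W=N^{-1}\sum_jW_{j\tau_j}$, so that $\mathbb E\bar W=1$.

Since $Y_{it}Y_{jt}=0$ for $i\ne j$, any predictable $g_j$ satisfy
$$\mathbb E_{t-1}\Big(\sum_jg_jP_tY_{jt}\Big)^2\le\sum_jg_j^2\,\mathbb E_{t-1}Y_{jt}^2.$$
Taking $g_j=W_{j,t-1}\mathbf 1\{t\le\tau_j\}\le N^{1-\rho}$ gives
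$$\operatorname{var}\bar W\le\frac{\lambda^2}{N^{1+\rho}}\sum_j\mathbb E\sum_tW_{j,t-1}\mathbb E_{t-1}Y_{jt}^2=\frac{\lambda^2}{N^{1+\rho}}\sum_j\mathbb E[W_{jn}V_j]\le2\lambda^2N^{-\rho}.\tag{A.1}$$

For $|z|$ small enough, depending only on $\rho$,
$$(1+z)^{1+\rho}\le1+(1+\rho)z+\tfrac12\rho(1+\rho)(1+\rho^2)z^2,$$
$$(1+z)e^{-\rho z}\le1+(1-\rho)z-\rho(1-\rho)z^2.$$
The first inequality, with $\langle M_j\rangle\le1+\rho$, gives
$$\mathbb EW_{j\tau_j}^{1+\rho}\le\exp\{\tfrac12\rho(1+\rho)^2(1+\rho^2)\lambda^2\}\le N^{\rho(1-2\rho)}.$$
Hence
$$\mathbb E\big[W_{j\tau_j}\mathbf 1\{W_{j\tau_j}>N^{1-\rho}\}\big]\le N^{-\rho^2}.\tag{A.2}$$

The second inequality gives
$$\mathbb E\big[W_{jn}\exp\{-\rho\lambda M_j+\rho(1-\rho)\lambda^2\langle M_j\rangle\}\big]\le1.$$
On $E$ we have $M_j\le(1-2\rho)\lambda$ and $\langle M_j\rangle\ge1$, so the exponent is at least $\rho^2\lambda^2\ge\rho^2\log N$. Hence
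$$\mathbb E[W_{jn}\mathbf 1_E]\le N^{-\rho^2}.\tag{A.3}$$

For each $j$, either $W_{j\tau_j}>N^{1-\rho}$ or $\tau_j=n$. So (A.2) and (A.3) give $\mathbb E[\bar W\mathbf 1_E]\le2N^{-\rho^2}$. By (A.1) and Chebyshev's inequality,
$$\mathbb P(E)\le\mathbb P\{\bar W<1/2\}+2\,\mathbb E[\bar W\mathbf 1_E]\le8\lambda^2N^{-\rho}+4N^{-\rho^2}\lesssim N^{-\rho^2}.\qquad∎$$
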